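# Learning to Krige Below the Sampling Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kriging rule depends on the variogram at the distances between the target and its neighbours, which are typically shorter than any distance between two training sites. It is commonly held that the variogram cannot be learned at such lags without a parametric model. We prove that in the plane it can, for the class of isotropic variograms valid in every dimension. This class contains the Matérn, powered exponential, Cauchy and power models, the nugget effect, and all their mixtures. From one Gaussian realization observed on *any* planar design of positive density, regular or not, least squares recovers a variogram of subquadratic growth at every lag, and plug-in Kriging is asymptotically optimal. The sampling never has to be refined. The statement is false on a line. In the plane it rests on the Guth–Katz theorem on distinct distances, which is just strong enough. We also determine how the rate depends on the design. For a target at distance $h<1$ from its nearest neighbour, the minimax excess risk on the unit square grid with $n$ sites has exact order $\exp(-8Kh^2\sqrt{\log\log n})$, where $K$ is the Landau–Ramanujan constant. Among all designs with the same minimal spacing, the best rate for bounded variograms is $n^{-(2/\pi)\arcsin h^2+o(1)}$, and it is reached by sliding the columns of the grid.

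## 1 Introduction

Kriging predicts a random field at an unobserved site by a weighted average of nearby values. The weights depend on the variogram, which must be learned, usually from a single realization. The data reveal it only at the distances between training sites, whereas the weights also involve the distances to the target. On a grid, this is the problem of aliasing. The standard view is that the data say nothing about lags below the smallest spacing [Cressie, 1993, Section 2.3.1], so that a parametric model must fill the gap.

Siviero, Chautru and Clémençon [2022] asked for nonparametric guarantees on the excess risk of a learned Kriging rule. They observe an isotropic Gaussian field on a square grid, estimate the covariance at the observed lags, and extend it to other lags by the nearest observed one. Their bound has two terms. The stochastic term requires the eigenvalues of the training covariance matrix to stay bounded. The bias term is the mesh times a Lipschitz constant.

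These two terms cannot vanish together. If the correlation exceeds $1/2$ across a $k\times k$ block, the top eigenvalue is at least $k^2/2$ times the variance. Bounded eigenvalues therefore force the covariance to halve within a bounded number of grid steps, and the bias term is then of order one. The question that remains is whether Kriging can be learned *at a fixed sampling resolution*. Those authors also leave open irregular designs, growing domains and covariances of unbounded range.

We answer this question for variograms valid in every dimension.

- On every planar design of positive density, Kriging at arbitrary sites is learnable, with a bound that is uniform over designs. The nugget can be separated from continuous variation below the sampling scale (Theorem 1).
- On regular grids we find the exact order of the minimax risk. It is governed by the density of sums of squares, and it is extremely slow in the plane (Theorem 2).
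- Among designs with a given minimal spacing we find the best exponent. A staggered grid attains it (Theorem 3).

All the upper bounds hold for one estimator with no tuning parameter, a version of the fit of Shapiro and Botha [1991].

Earlier nonparametric results either use designs whose lags become dense [Shapiro and Silverman, 1960; Hall and Patil, 1994], or concern lattice lags only [Fioravanti and Jentsch, 2026]. The closest work is that of Wang and Ghosh [2023], who prove consistency of a sieve estimator for covariances valid in every dimension. They *assume* that the sites can distinguish different covariances (their condition (D9)). Parametric increasing-domain theory makes assumptions of the same kind [Mardia and Marshall, 1984; Bachoc, 2014]. We prove that in the plane this property is automatic.

Several ingredients are classical. The uniqueness criterion of Proposition 1(i) is a form of Müntz's theorem [Feller, 1968]. Iosevich, Katz and Pedersen [1999] compared the zeros of a radial function with a count of distinct distances, in a problem about Fourier bases. We reduce risks to a modulus of continuity as in Donoho and Liu [1991], and relax to bounded analytic functions as in Polyanskiy, Suresh and Wu [2017]. An arcsine exponent for extrapolating completely monotone functions appears in Brown and Grabovsky [2024].

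Section 2 recalls the background. Section 3 states the main results, Section 4 illustrates them, and Section 5 concludes. The proofs are in the Appendix.

## 2 Theoretical Background

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb C_+=\{z:\operatorname{Re}z>0\}$ and $\log_3=\log\log\log$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$ or on the positions of the training sites. The ambient dimension is $D$.

### 2.1 Ordinary Kriging

Let $X$ be a random field on $\mathbb R^D$ with centered increments and isotropic semi-variogram
$$\gamma(\|x-y\|)=\tfrac12\mathbb E(X_x-X_y)^2 .$$
Fix a target $s$ and input sites $s_1,\dots,s_d$, all distinct. Let $h_0$ be the smallest distance between two of these $d+1$ points, and let $R\ge1$ bound the largest. Weights $\Lambda=(\lambda_1,\dots,\lambda_d)$ with sum one have risk
$$L_\gamma(\Lambda)=\mathbb E\Big(X_s-\sum_i\lambda_iX_{s_i}\Big)^2=2\sum_i\lambda_i\gamma(\|s-s_i\|)-\sum_{i,j}\lambda_i\lambda_j\gamma(\|s_i-s_j\|).$$
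A minimizer $\Lambda^*$ is characterized by the condition
$$\gamma(\|s-s_i\|)-\sum_j\lambda_j^*\gamma(\|s_i-s_j\|)\quad\text{does not depend on } i. \tag{1}$$
For $\nu\in\mathbb R^d$ with sum zero, put $Q_\gamma(\nu)=\operatorname{Var}(\sum_i\nu_iX_{s_i})$. The excess risk is
$$\mathcal E_\gamma(\Lambda)=L_\gamma(\Lambda)-L_\gamma(\Lambda^*)=Q_\gamma(\Lambda-\Lambda^*).$$
When the weights are learned from one realization, this is their excess risk on an independent copy, as in Siviero et al. [2022]. Corollary 1 treats prediction of the training realization itself.

### 2.2 Variograms Valid in Every Dimension

Let $\mathcal V$ be the cone of functions with $\gamma(0)=0$ and, for $h>0$,
$$\gamma(h)=\psi(h^2),\qquad \psi(t)=\int_{[0,\infty]}v_u(t)\,\mu(du),\qquad v_u(t)=\frac{1-e^{-ut}}{1-e^{-u}} .$$
Here $v_0(t)=t$, $v_\infty(t)=1$, and $\mu$ is a finite positive measure, of mass $\gamma(1)$. The atom at $\infty$ is the nugget $\gamma(0+)$. By Schoenberg [1938], the continuous members of $\mathcal V$ are exactly the continuous isotropic variograms valid in all dimensions.

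Each $\gamma\in\mathcal V$ is nondecreasing, and $\gamma(h)/h^2$ is nonincreasing. On $\mathbb C_+$ we have $|1-e^{-uz}|\le\min(2,u|z|)$, while $1-e^{-u}\ge\frac12\min(1,u)$. Hence $\psi$ extends holomorphically to $\mathbb C_+$, with
$$|\psi(z)|\le4\gamma(1)\,|1+z|. \tag{2}$$
Uniform bounds will be stated over the classes
$$\mathcal V_a=\{\gamma\in\mathcal V:\ \gamma(h)\le h^a\text{ for }h\ge1\},\qquad 0\le a<2 .$$
Already $\mathcal V_0$ contains every member of $\mathcal V$ with sill at most one, whatever its range, smoothness and nugget.

**Assumption 1.** *The increments of $X$ are jointly Gaussian and centered, and $\gamma\in\mathcal V$.*

**Remark 1 (Some restriction is necessary).** The cone $\mathcal V$ excludes models of finite positive range. This cannot be avoided. On sites at mutual distance at least one, a spherical model of range one and a pure nugget generate the same data.

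### 2.3 Counting Lags

We use two published results.

**Distinct distances** [Guth and Katz, 2015]. There is a universal $c_0>0$ such that any $k\ge2$ points of the plane determine at least $c_0k/\log k$ distinct distances.

**Sums of squares** [Landau, 1908; Shanks, 1964]. The number of positive integers up to $x$ that are sums of two squares is
$$Kx(\log x)^{-1/2}\big(1+O(1/\log x)\big),\qquad K=0.7642\ldots$$
For three squares it is $5x/6+O(\log x)$, and four squares represent every positive integer.

Let $S_D(M)$ be the sum of $1/m$ over the positive integers $m\le M$ that are sums of $D$ squares. Partial summation gives, up to an additive $O(1)$,
$$S_2(M)=2K\sqrt{\log M},\qquad S_3(M)=\tfrac56\log M,\qquad S_D(M)=\log M\quad(D\ge4). \tag{3}$$

## 3 Main Results

We first show that the observed lags determine the variogram, and quantify the stability of this determination. We then estimate the variogram at those lags and deduce the excess risk bounds.

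### 3.1 Viewing Aliasing as a Distinct Distances Problem

Call a design *separated* if its sites are at mutual distance at least one.

**Proposition 1.** *Let $\mathcal S\subset\mathbb R^D$ be an infinite separated design, and let $\mathcal H$ be the set of its distinct positive lags.*

*(i) Every $\gamma\in\mathcal V$ is determined by its values on $\mathcal H$ if and only if $\sum_{h\in\mathcal H}h^{-2}=\infty$.*

*(ii) Let $D=2$. Suppose that, for some $\rho>0$, there are arbitrarily large squares containing at least $\rho$ sites per unit area. Then the series diverges.*

**Remark 2 (The plane is critical).** A bound of $k/(\log k)^{1+\epsilon}$ distinct distances would not suffice for our proof of (ii). Conversely, divergence of the series forces at least $r^2/(\log r)^{1+\epsilon}$ lags below $r$, for arbitrarily large $r$. So identifiability itself implies a nearly optimal distinct distances bound for these designs.

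Identifiability alone does not give learnability, since each lag of an irregular design may be observed only once. We need a stable version for finite designs.

**Assumption 2.** *The training sites $\sigma_1,\dots,\sigma_n$, $n\ge2$, are separated and lie in a cube of volume $n/\rho$, for a fixed $\rho\in(0,1]$.*

A design with clusters may be thinned to meet this assumption. Two designs with $\rho=1$ play a special role.

- The *regular grid* is $\{0,\dots,N-1\}^D$.
- The *staggered grid* is $\{(i,j+\theta_i):0\le i,j<N\}$, where $\theta_i$ is the fractional part of $i(i-1)/(2N)$. It is a deterministic variant of unaligned sampling [Quenouille, 1949].

For an ordered pair $e=(i,j)$ with $i\ne j$, let $t_e=\|\sigma_i-\sigma_j\|^2$. For vectors indexed by such pairs, put
$$\|y\|_n^2=\frac1n\sum_e \exp(-t_e)\,|y_e|^2 .$$
A function $g$ is identified with the vector $(g(t_e))_e$. Let $\mathcal A$ be the set of holomorphic functions on $\mathbb C_+$ with $|g(z)|\le|1+z|$, and define
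$$\omega_n(h,\varepsilon)=\sup\{|g(h^2)|:\ g\in\mathcal A,\ \|g\|_n\le\varepsilon\}.$$

**Proposition 2.** *Let $0<h\le R$.*

*(i) There is a universal $\kappa>0$ such that, for $D=2$ and under Assumption 2,*
$$\omega_n(h,\varepsilon)^2\le C\big(\log_3(1/\varepsilon)\big)^{-\kappa\rho h^2}\qquad\text{for }1/n\le\varepsilon\le\varepsilon_0 .$$
*The constants $C$ and $\varepsilon_0>0$ depend only on $\rho$ and $R$.*

*(ii) On the regular grid, for fixed $\alpha>0$ and large $n$,*
$$\omega_n(h,n^{-\alpha})^2\le C\exp\big(-4h^2S_D(\log n)\big).$$

*(iii) On the staggered grid, if $\varepsilon\le n^{-1/2+o(1)}$, then*
$$\omega_n(h,\varepsilon)^2\le n^{-\frac2\pi\arcsin(h^2\wedge1)+o(1)} .$$

### 3.2 Nonparametric Variogram Estimation

Let $Y_e=\frac12(X_{\sigma_i}-X_{\sigma_j})^2$. The estimator $\widehat\gamma$ is any measurable minimizer over $\gamma'\in\mathcal V$ of
$$\sum_e \exp(-t_e)\big(Y_e-\gamma'(\sqrt{t_e})\big)^2 . \tag{4}$$
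This is a nonnegative least squares problem in $\mu$. A minimizer exists: the vectors $(v_u(t_e))_e$, $u\in[0,\infty]$, form a compact set with entries at least one, so they generate a closed convex cone.

The set of minimizers scales with the squared data, so the normalization $\gamma(1)\le1$ below is only a choice of units. Put
$$\bar\gamma(r)=\frac{\gamma(r\vee1)}{(r\vee1)^2},\qquad \delta_n^2=\frac1n\max\Big\{1,\ \max_i\sum_{k}\bar\gamma(\|\sigma_i-\sigma_k\|)^2\Big\},\qquad \varepsilon_n=\delta_n\Big(1+\log\frac1{\delta_n}\Big).$$

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold and that $\gamma(1)\le1$. There is a random variable $W$, with $\mathbb EW^2$ bounded in terms of $D$ and $\rho$ only, such that*
$$|\widehat\gamma(h)-\gamma(h)|\le W\,\omega_n(h,\varepsilon_n)\qquad\text{for all }h>0 .$$
*Moreover:*

*(a) $\varepsilon_n\to0$ if $\gamma(h)=o(h^2)$ at infinity;*

*(b) on $\mathcal V_a$, $\varepsilon_n\le n^{-\alpha}$ for large $n$, with $\alpha=\alpha(a,D)>0$;*

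*(c) on $\mathcal V_a$, $\varepsilon_n\le Cn^{-1/2}\log n$ if $D=2$ and $a<1$.*

### 3.3 Excess Risk Bounds in Ordinary Kriging

Let $\widehat\Lambda$ minimize the empirical risk $L_{\widehat\gamma}$. The following condition concerns the $d$ input sites only.

**Assumption 3.** *For a fixed $\underline m\in(0,1/4]$, we have $Q_\gamma(\nu)\ge\underline m\|\nu\|^2$ for all $\nu$ with sum zero.*

**Theorem 1 (Every planar design).** *Let $D=2$, and suppose that Assumptions 1 and 2 hold.*

*(i) If $\gamma\in\mathcal V_a$, then for $n\ge n_0$ and $0<h\le R$,*
$$\mathbb E\big(\widehat\gamma(h)-\gamma(h)\big)^2\le C(\log_3n)^{-\kappa\rho h^2}.$$
*If Assumption 3 also holds, then*
$$\mathbb E\big[1\wedge\mathcal E_\gamma(\widehat\Lambda)\big]\le C(\log_3n)^{-\kappa\rho h_0^2}.$$
*Here $C$ and $n_0$ depend only on $a,\rho,R$ and, in the second bound, on $d,\underline m$.*

*(ii) If $\gamma(h)=o(h^2)$ at infinity, then along any sequence of designs $\widehat\gamma\to\gamma$ in probability, uniformly on compact subsets of $(0,\infty)$.*

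*(iii) If $\gamma(h)=O(h^a)$ at infinity for some $a<2$, then $\widehat\gamma(h_n)$ converges in probability to the nugget $\gamma(0+)$, where $h_n=(\log\log_3n)^{-1/4}$.*

The growth condition in (ii) cannot be dropped. The variogram $bh^2$ describes a random linear trend, and one realization does not determine $b$.

**Corollary 1 (Interpolating the observed map).** *Let $\sigma_1,\sigma_2,\ldots$ be planar sites whose initial segments satisfy Assumption 2, and let $s$ be any other point. There are predictors $\widehat X_n$, computed from $X_{\sigma_1},\dots,X_{\sigma_n}$ alone, with the following property. Whenever Assumption 1 holds and $\gamma(h)=O(h^a)$ for some $a<2$, $\widehat X_n$ converges in probability to the ordinary Kriging predictor of $X_s$ based on the true variogram and the whole infinite design.*

**Minimax risks.** For a given design, define
$$\mathcal R_n^{\rm var}(h)=\inf_{\tilde\gamma}\sup_{\gamma\in\mathcal V_a}\mathbb E\big(\tilde\gamma-\gamma(h)\big)^2,\qquad \mathcal R_n^{\rm krig}=\inf_{\tilde\Lambda}\sup_{\gamma}\mathbb E\big[1\wedge\mathcal E_\gamma(\tilde\Lambda)\big].$$
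The infima are over all estimators. The second supremum is over the $\gamma\in\mathcal V_a$ that satisfy Assumption 3.

Say that the target is *below resolution* if $h_0<1$, the inputs are separated, and they are not all at distance $h_0$ from $s$. Then $h_0$ is the distance from $s$ to the nearest input. In the next two theorems the constants may depend on $h$ and on $s,s_1,\dots,s_d$.

**Theorem 2 (Regular grids).** *Consider the regular grid with $D\ge2$, let $0\le a<2$, and put*
$$r_n(h)=\begin{cases}\exp\big(-8Kh^2\sqrt{\log\log n}\big),&D=2,\\[2pt](\log n)^{-10h^2/3},&D=3,\\[2pt](\log n)^{-4h^2},&D\ge4.\end{cases}$$

*(i) If $h>0$ is not a lag of $\mathbb Z^D$, then $\mathcal R_n^{\rm var}(h)\asymp r_n(h)$.*

*(ii) If the inputs lie in $\mathbb Z^D$ and the target is below resolution, then $\mathcal R_n^{\rm krig}\asymp r_n(h_0)$.*

*The estimators $\widehat\gamma$ and $\widehat\Lambda$ attain these rates.*

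**Theorem 3 (The best design).** *Let $D=2$, $0\le a<1$ and $0<h<1$.*

*(i) For large $n$, every separated design has*
$$\mathcal R_n^{\rm var}(h)\ge c\,n^{-\frac2\pi\arcsin h^2}(\log n)^{-2}.$$

*(ii) The staggered grid has*
$$\mathcal R_n^{\rm var}(h)=n^{-\frac2\pi\arcsin h^2+o(1)},$$
*and $\widehat\gamma$ attains this rate.*

*If the target is below resolution, both statements hold for $\mathcal R_n^{\rm krig}$ and $\widehat\Lambda$, with $h=h_0$.*

**Remark 3 (Simple Kriging).** Suppose that $X$ is a centered stationary Gaussian field whose covariance tends to zero. The average of the $X_{\sigma_i}^2$ then estimates the variance consistently. Theorem 1(ii) gives the covariance at every lag, so plug-in simple Kriging is consistent too.

## 4 Illustrative Examples

### 4.1 Transects and Grids

On $\mathbb Z$, the proof of Proposition 1 gives two stationary fields with the same law at the sites. Their variograms differ by a nonzero multiple of
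$$\frac{e^{-h^2}}{1+h^2}\prod_{k\ge1}\frac{k^2-h^2}{k^2+h^2}=\frac{e^{-h^2}}{1+h^2}\,\frac{\sin\pi h}{\sinh\pi h}.$$
For inputs $0,1$ and a target $h\in(0,1/2)$, the optimal weight of the input $0$ is
$$\frac12+\frac{\gamma(1-h)-\gamma(h)}{2\gamma(1)}.$$
The difference of the two variograms is strictly monotone on $(0,1)$. So the two weights differ, and Kriging cannot be learned on a regular transect.

The table compares designs of unit spacing at $h^2=1/2$, the squared distance from the center of a unit square to its corners.

| Training design | Order of $\mathcal R_n^{\rm var}(h)$ for $a=0$ |
|---|---|
| Regular transect | $1$ |
| Square grid | $\exp(-4K\sqrt{\log\log n})$ |
| Cubic grid | $(\log n)^{-5/3}$ |
| Staggered planar grid | $n^{-1/3+o(1)}$ |

The square and staggered grids have the same density and the same minimal spacing. The whole gain comes from the variety of their lags.

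### 4.2 Identifiability in Increasing-Domain Theory

Let $\theta\mapsto\gamma_\theta\in\mathcal V$ be injective and pointwise continuous on a compact parameter set. Along any planar designs satisfying Assumption 2, for all $\theta_0$ and $r>0$,
$$\liminf_n\ \inf_{\|\theta-\theta_0\|\ge r}\ \frac1n\sum_{i\ne j}(\gamma_\theta-\gamma_{\theta_0})^2(\|\sigma_i-\sigma_j\|)>0 .$$
Otherwise the sum would tend to zero along a subsequence with $\theta_n\to\theta\ne\theta_0$. Then (2) and Proposition 2(i) would give $\gamma_\theta=\gamma_{\theta_0}$. Thus the usual global identifiability hypothesis needs no case-by-case verification, even for nested models with unknown smoothness and nugget.

### 4.3 The In-Fill Setting

The results apply at any scale. Suppose that $\gamma\in\mathcal V$ is nonzero and satisfies $\gamma(rh)\le Mr^a\gamma(h)$ for all $r\ge1$ and $h>0$, with $a<2$. Observe the field on a grid of mesh $\Delta\to0$ in the unit square, and predict at $\Delta s$ from $\Delta s_1,\dots,\Delta s_d$.

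The rescaled variogram $\gamma(\Delta\,\cdot)/(M\gamma(\Delta))$ lies in $\mathcal V_a$ and equals $1/M$ at lag one. The corresponding measures $\mu$ lie in a weakly compact set of nonzero measures with no atom at zero. Each such measure gives positive variance to every nonzero contrast of the $d+1$ sites. By compactness, Assumption 3 holds and the optimal risk is bounded below, uniformly in $\Delta$.

Theorem 1 therefore gives $L_\gamma(\widehat\Lambda)/L_\gamma(\Lambda^*)\to1$ in probability. The variogram need not follow a power law at the origin.

## 5 Conclusion

For variograms valid in every dimension, no planar design of positive density suffers from aliasing, and Kriging can be learned below the sampling resolution. The speed depends strongly on the design. On a square grid it is too slow to be of practical use, while sliding the columns makes it polynomial, with the optimal exponent.

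We do not claim that the design-uniform rate of Theorem 1 is sharp. The gap between it and the square grid has two sources: the factor $\sqrt{\log k}$ between the Guth–Katz bound and the number of distances in a grid, and the doubly exponential precision in Lemma 3 below. We have not determined whether lattices are the worst planar designs.

---

Appendix A establishes five lemmas. Appendix B proves the results of Section 3.

## A Auxiliary Results

### A.1 Decorrelation of Increments

**Lemma 1.** *If $\gamma\in\mathcal V$ and $\|y\|,\|y'\|\ge1$, then*
$$|\operatorname{Cov}(X_{x+y}-X_x,\ X_{x'+y'}-X_{x'})|\le C\|y\|^4\|y'\|^4\,\bar\gamma(\|x-x'\|).$$

*Proof.* Put $r=\|x-x'\|$ and $H=\|y\|+\|y'\|$, so that $H\le2\|y\|\|y'\|$.

If $r<2H$, Cauchy–Schwarz bounds the covariance by $2\|y\|\|y'\|\gamma(1)$. It remains to note that $\gamma(1)\le\gamma(r\vee1)\le4H^2\bar\gamma(r)$.

Suppose that $r\ge2H$. The covariance is a mixed second difference of $z\mapsto\psi(\|z\|^2)$ over a parallelogram with sides $y,y'$, at distance at least $r/2\ge1$ from the origin. Since $e^w-1\ge\max(w,w^2/2)$ for $w\ge0$, each $v_u$, and hence $\psi$, satisfies
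$$0\le t\psi'(t)\le\psi(t),\qquad t^2|\psi''(t)|\le2\psi(t).$$
So the Hessian $2\psi'I+4\psi''zz^\top$ has norm at most $10\gamma(\|z\|)/\|z\|^2$. On the parallelogram this is at most $10\bar\gamma(r/2)\le40\bar\gamma(r)$. The covariance is thus at most $40\|y\|\|y'\|\bar\gamma(r)$ in absolute value. ∎

### A.2 Approximation and Interpolation in the Half-Plane

For a finite set $\mathcal T\subset[1,\infty)$, define
$$B_{\mathcal T}(z)=\prod_{\tau\in\mathcal T}\frac{\tau-z}{\tau+z},\qquad \Omega_{\mathcal T}=\sum_{\tau\in\mathcal T}\frac1{|B_{\mathcal T\setminus\{\tau\}}(\tau)|}.$$

**Lemma 2.** *Let $g\in\mathcal A$.*

*(i) For $b\ge2$ and an integer $m\ge1$, some polynomial of degree less than $m$ is within $3b^2e^{-m/b}$ of $g$ on $[1,b]$.*

*(ii) If $|g|\le\eta$ on $\mathcal T$, then $|g(t)|\le(1+t)\big(|B_{\mathcal T}(t)|+2\eta\,\Omega_{\mathcal T}\big)$ for $t>0$.*

*(iii) For $0<t\le R^2$, we have $|B_{\mathcal T}(t)|\le\exp\big(-2t\sum_{\tau\in\mathcal T}1/(\tau\vee R^4)\big)$.*

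*Proof.* (i) We have $|g|\le3b$ on the disc $|z-b|<b$. By Cauchy's estimates, the remainder of the Taylor expansion at $b$ is at most $3b\sum_{j\ge m}(1-1/b)^j$ on $[1,b]$.

(ii) Let $f(z)=g(z)/(1+z)$ and
$$I(z)=\sum_{\tau\in\mathcal T}f(\tau)\frac{B_{\mathcal T\setminus\{\tau\}}(z)}{B_{\mathcal T\setminus\{\tau\}}(\tau)} .$$
Then $|f|\le1$ and $|I|\le\eta\Omega_{\mathcal T}$ on $\mathbb C_+$, and $f-I$ vanishes on $\mathcal T$. The Schwarz lemma gives $|f-I|\le(1+\eta\Omega_{\mathcal T})|B_{\mathcal T}|$. Since $|B_{\mathcal T}|\le1$, the claim follows.

(iii) Each factor has modulus $(1-x)/(1+x)\le e^{-2x}$, where $x=\min(t/\tau,\tau/t)$. Moreover $x\ge t/(\tau\vee R^4)$, because $\tau/t\ge1/t\ge t/R^4$. ∎

### A.3 A Stable Form of the Guth–Katz Theorem

We use the following case of the main theorem of Jeronimo, Perrucci and Tsigaridas [2013]. Let $Z\subset\mathbb R^p$, $p\ge2$, be a compact set defined by $m$ non-strict polynomial inequalities, and let $P$ be a polynomial that is positive on $Z$. Suppose that all these polynomials have degree at most four and integer coefficients of absolute value at most $H$, where $H\ge2p+2m$. Then
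$$\min_ZP\ge(16H4^p)^{-p8^p}. \tag{5}$$

A square of side $\ell\ge1$ contains at most $6\ell^2$ separated points, by an area count.

**Lemma 3.** *There is a universal $C_0$ with the following property. Let $k\ge2$ separated points lie in a square of integer side $\ell$. Their squared distances cannot be covered by fewer than $c_0k/\log k$ intervals of length $\eta_\ell=\exp(-e^{C_0\ell^2})$.*

*Proof.* Suppose that such a cover exists. Assign each pair $e$ of points to an interval containing its squared distance. Choose one representative pair for each interval used, and let $r(e)$ be the representative of $e$.

Now treat the $2k$ coordinates as variables, so that each squared distance $t_e$ is a quadratic polynomial. Put
$$Z=\{x\in[0,\ell]^{2k}:\ t_e(x)\ge1\text{ for all }e\},\qquad P=\sum_e(t_e-t_{r(e)})^2 .$$
A zero of $P$ in $Z$ would give $k$ distinct points with fewer than $c_0k/\log k$ distances. By the Guth–Katz theorem, $P>0$ on $Z$.

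In (5) we may take $p=2k\le12\ell^2$ and $H=C\ell^4$. Hence $\min_ZP\ge\exp(-e^{C\ell^2})$. But $P\le k^2\eta_\ell^2$ at the given configuration. This is a contradiction when $C_0$ is large enough. ∎

### A.4 From Variogram Error to Excess Risk

**Lemma 4.** *Suppose that $\gamma\in\mathcal V$, $\gamma(1)\le1$ and Assumption 3 holds. Let $\eta$ be the largest value of $|\widehat\gamma-\gamma|$ at the distances between $s,s_1,\dots,s_d$. Then*
$$\|\Lambda^*\|_1\le C\qquad\text{and}\qquad1\wedge\mathcal E_\gamma(\widehat\Lambda)\le C\eta^2,$$
*where $C$ depends only on $d,\underline m,R$.*

*Proof.* For $\nu$ with sum zero, $\|\nu\|_1^2\le dQ_\gamma(\nu)/\underline m$. The weights $(1,0,\dots,0)$ have risk at most $2R^2$, so $\|\Lambda^*\|_1\le1+(2dR^2/\underline m)^{1/2}$.

Put $\nu=\widehat\Lambda-\Lambda^*$. Since $L_{\widehat\gamma}(\widehat\Lambda)\le L_{\widehat\gamma}(\Lambda^*)$,
$$Q_\gamma(\nu)\le(L_\gamma-L_{\widehat\gamma})(\widehat\Lambda)-(L_\gamma-L_{\widehat\gamma})(\Lambda^*)\le2\eta(1+\|\Lambda^*\|_1)\|\nu\|_1+\eta\|\nu\|_1^2 .$$
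If $\eta\le\underline m/(2d)$, the last term is at most $Q_\gamma(\nu)/2$, and $Q_\gamma(\nu)\le C\eta^2$ follows. Otherwise $1\le C\eta^2$. ∎

### A.5 Two Variograms That Are Hard to Distinguish

**Lemma 5.** *Let $F$ be holomorphic near the closed right half-plane and real on $(0,\infty)$, with $|F(z)|\le1/|1+z|$ on $\mathbb C_+$. Suppose that, for some $u_0\in\mathbb R$ and $\beta\ge1$,*
$$\int_{\mathbb R}|F'(iy)+u_0F(iy)|^2\,dy\le\beta^2 .$$
*Put $G(t)=e^{-t}F(t)/(16\beta)$.*

*(i) There are centered stationary Gaussian fields with variance $1/2$, nugget at least $1/4$, and variograms $\gamma_\pm\in\mathcal V_0$ such that $\gamma_-(h)-\gamma_+(h)=2G(h^2)$ for $h>0$.*

*(ii) If $n\|F\|_n^2\le1$, then $\mathcal R_n^{\rm var}(h)\ge cG(h^2)^2$.*

*(iii) Suppose in addition that $\|s-s_1\|=h_0$. There is $c_1=c_1(d,R)>0$ such that, if*
$$|G(\|s-s_2\|^2)|\ \vee\ \max_{i\ne j}|G(\|s_i-s_j\|^2)|\le c_1|G(h_0^2)|,$$
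*then $\mathcal R_n^{\rm krig}\ge cG(h_0^2)^2$.*

*Proof.* (i) By the Paley–Wiener theorem, $F(z)=\int_0^\infty e^{-uz}\phi(u)\,du$ for a real $\phi\in L^2$. The Fourier transform of $(u_0-u)\phi(u)$ is $F'(iy)+u_0F(iy)$. Cauchy–Schwarz and Plancherel give
$$\|\phi\|_1^2\le\pi\int\big(1+(u-u_0)^2\big)\phi(u)^2\,du\le\frac\pi2+\frac{\beta^2}2\le4\beta^2 .$$
So $G$ is the Laplace transform of $\varphi(u)=\phi(u-1)/(16\beta)$, and $\|\varphi\|_1\le1/8$. Define covariances by $c_\pm(0)=1/2$ and
$$c_\pm(h)=\int e^{-uh^2}\big(|\varphi(u)|\pm\varphi(u)\big)\,du,\qquad h>0 .$$
They have the stated properties. Their covariance matrices have eigenvalues at least $1/4$, so Assumption 3 holds.

(ii) Let $\Sigma_\pm$ be the training covariance matrices and $E=\Sigma_+-\Sigma_-$. The symmetrized Kullback–Leibler divergence between the two laws is
$$\tfrac12\operatorname{Tr}(\Sigma_-^{-1}E\,\Sigma_+^{-1}E)\le8\operatorname{Tr}(E^2)=32\sum_eG(t_e)^2\le\tfrac18n\|F\|_n^2\le\tfrac18 .$$
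By Pinsker's inequality, their total variation distance is at most $1/4$. Consequently, if the losses of every decision under the two models add up to at least $\ell_0$, every estimator has maximal risk at least $3\ell_0/8$. For the squared error at lag $h$ we may take $\ell_0=2G(h^2)^2$.

(iii) Let $\Lambda^\pm$ be the optimal weights. Subtract (1) for $i=1$ and $i=2$, and then subtract the two models. Since $0\le\gamma_\pm\le1/2$,
$$2\big|G(h_0^2)-G(\|s-s_2\|^2)\big|\le\tfrac12\|\Lambda^+-\Lambda^-\|_1+4\|\Lambda^-\|_1\max_{i\ne j}|G(\|s_i-s_j\|^2)| .$$
Lemma 4, with $\underline m=1/4$, bounds $\|\Lambda^-\|_1$. For small $c_1$ we obtain $\|\Lambda^+-\Lambda^-\|_1\ge|G(h_0^2)|$. Every $\Lambda$ then satisfies
$$\mathcal E_{\gamma_+}(\Lambda)+\mathcal E_{\gamma_-}(\Lambda)\ge\tfrac18\|\Lambda^+-\Lambda^-\|^2\ge\frac{G(h_0^2)^2}{8d}.$$
The last quantity is below one, so it also bounds the sum of the truncated losses from below. Conclude as in (ii). ∎

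## B Technical Proofs

A separated design has at most $(3r)^D$ sites within distance $r\ge1$ of a given site. Hence, for each fixed $p\ge0$,
$$\max_i\sum_{j\ne i}t_{(i,j)}^{\,p}\exp(-t_{(i,j)}/2)\le C. \tag{6}$$

### B.1 Proof of Proposition 1

**Assertion (i).** Suppose that the series diverges and that $\gamma_1=\gamma_2$ on $\mathcal H$. By (2), a positive multiple of $\psi_1-\psi_2$ belongs to $\mathcal A$. Apply Lemma 2(ii) and (iii), with $\eta=0$ and $R=1$, to larger and larger finite sets of squared lags. This gives $\psi_1=\psi_2$ on $(0,1]$, and hence everywhere by analyticity.

Suppose that the series converges, and let $\mathcal T$ be the set of all squared lags. The infinite product $B_{\mathcal T}$ converges locally uniformly on $\operatorname{Re}z>-1$. It is positive on $(0,1)$ and bounded by one on $\mathbb C_+$. On the imaginary axis,
$$|B_{\mathcal T}(iy)|=1,\qquad\frac{B_{\mathcal T}'(iy)}{B_{\mathcal T}(iy)}=-\sum_{\tau\in\mathcal T}\frac{2\tau}{\tau^2+y^2}. \tag{7}$$
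The sum is bounded, so Lemma 5(i) applies to $F(z)=B_{\mathcal T}(z)/(1+z)$ with $u_0=0$. It gives two variograms that agree on $\mathcal H$ and differ on $(0,1)$.

**Assertion (ii).** Subdividing a large dense square shows that, for each $j$, some square of side $2^j$ holds at least $\rho4^j/4$ sites. For large $j$, the Guth–Katz theorem gives at least $c4^j/j$ distinct squared lags in $[1,2\cdot4^j]$. Therefore
$$\sum_{h\in\mathcal H}h^{-2}=\int_1^\infty\frac{\#\{h\in\mathcal H:h^2\le x\}}{x^2}\,dx\ge c\sum_{j\ge j_0}\frac1j=\infty .\qquad∎$$

### B.2 Proof of Proposition 2

Let $g\in\mathcal A$ satisfy $\|g\|_n\le\varepsilon$.

**Assertion (i).** *Step 1: a tile on which $g$ is small.* Let $T=\sqrt{n/\rho}$, and let $\ell=2^J\le T$ be chosen below. Cover the design by at most $4T^2/\ell^2$ square tiles of side $\ell$, assigning each site to one tile. Call a tile rich if it has at least $\rho\ell^2/8$ sites.

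The other tiles hold at most $n/2$ sites in total, so there are at least $n/(12\ell^2)$ rich tiles. In one of them, the sum of $\exp(-t_e)|g(t_e)|^2$ over its pairs is at most $12\ell^2\varepsilon^2$. Every squared lag of this tile is at most $2\ell^2$, and therefore satisfies
$$|g(t_e)|\le4\ell e^{\ell^2}\varepsilon .$$

*Step 2: separated lags at every scale.* List the squared lags of this tile in increasing order. Keep the first, and then each one that exceeds the last kept value by at least $\eta_\ell$. Let $\mathcal T$ be the kept set. Every squared lag of the tile lies in $[\tau,\tau+\eta_\ell]$ for some $\tau\in\mathcal T$.

For $1\le j\le J$, some subsquare of side $2^j$ contains $k$ of the tile's sites, where $\rho4^j/8\le k\le6\cdot4^j$. In particular $\log k\le4j$. Choose $j_0=j_0(\rho,R)$ so that $\rho4^{j_0}\ge16$ and $4^{j_0}\ge R^4$. Lemma 3 gives
$$\#\big(\mathcal T\cap[1,2\cdot4^j]\big)\ge\frac{c_0\rho4^j}{32j},\qquad j_0\le j\le J .$$
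Integrating over the intervals $[2\cdot4^j,2\cdot4^{j+1}]$, we obtain
$$\sum_{\tau\in\mathcal T}\frac1{\tau\vee R^4}=\int_{R^4}^\infty\frac{\#(\mathcal T\cap[1,x])}{x^2}\,dx\ge\frac{3c_0\rho}{256}\sum_{j=j_0}^J\frac1j .$$
With $\kappa=3c_0/64$, Lemma 2(iii) yields $|B_{\mathcal T}(h^2)|^2\le CJ^{-\kappa\rho h^2}$.

*Step 3: choice of the tile size.* Since $\#\mathcal T\le36\ell^4$,
$$\Omega_{\mathcal T}\le36\ell^4\,(4\ell^2/\eta_\ell)^{36\ell^4}.$$
So $4\ell e^{\ell^2}\Omega_{\mathcal T}\le\exp(e^{C_1\ell^2})$ for a universal $C_1\ge1$.

Let $J$ be the largest integer with $\exp(e^{C_14^J})\le\varepsilon^{-1/2}$. For small $\varepsilon$ we have $J\ge c\log_3(1/\varepsilon)$. Also $\ell^2\le\log\log n\le T^2$, because $\varepsilon\ge1/n$. Lemma 2(ii) now gives
$$|g(h^2)|\le(1+R^2)\big(CJ^{-\kappa\rho h^2/2}+2\sqrt\varepsilon\big),$$
which proves (i).

**Assertion (ii).** Here $\varepsilon=n^{-\alpha}$. Let $M=\lfloor(\alpha/6)\log n\rfloor$, and let $\mathcal T$ be the set of sums of $D$ squares in $[1,M]$. For large $n$, each $\tau\in\mathcal T$ is the squared lag of at least $n/2^D$ pairs. Hence $|g(\tau)|\le Ce^{M/2}n^{-\alpha}$. Moreover,
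$$\frac1{|B_{\mathcal T\setminus\{\tau\}}(\tau)|}\le\prod_{\substack{1\le m\le M\\ m\ne\tau}}\frac{m+\tau}{|m-\tau|}=\frac{(M+\tau)!}{2\,\tau!\,\tau!\,(M-\tau)!}\le3^{M+\tau}\le9^M .$$
The interpolation term in Lemma 2(ii) is thus at most $CM9^Me^{M/2}n^{-\alpha}\le Cn^{-\alpha/2}$. By Lemma 2(iii),
$$|g(h^2)|\le C\exp\big(-2h^2S_D(M)\big)+Cn^{-\alpha/2}.$$
Finally $S_D(M)=S_D(\log n)+O(1)$, and the second term is negligible.

**Assertion (iii).** Fix $b\ge2\vee R^2$. Columns $i$ and $i+1$ give the squared lag $1+(k+i/N)^2$ at least $N-k-1$ times, for integers $k\ge0$ and $0\le i\le N-2$. So each subinterval of $[1,b]$ of length $(\log n)^{-3}$ contains at least $c_bn(\log n)^{-3}$ of the $t_e$, counted with multiplicity. Each such subinterval therefore has a point where $|g|\le n^{-1/2+o(1)}$.

By Lemma 2(i), some polynomial $P$ of degree $O(\log n)$ is within $1/n$ of $g$ on $[1,b]$. Markov's polynomial inequality gives $\sup|P'|\le C_b(\log n)^2\sup|P|$ on this interval. Hence
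$$\sup_{[1,b]}|P|\le n^{-1/2+o(1)}+\frac{C_b}{\log n}\sup_{[1,b]}|P| .$$
It follows that $|g|\le\eta$ on $[1,b]$, with $\eta=n^{-1/2+o(1)}$. This settles the case $h\ge1$.

For $h<1$, let $U(z)=\frac2\pi\operatorname{Re}\arcsin z$. This function is harmonic on $\mathbb C_+\setminus[1,\infty)$, with values in $[0,1]$. Its boundary values are $0$ on the imaginary axis and $1$ on $[1,\infty)$. On the same domain,
$$\log\Big|\frac{g(z)}{1+z}\Big|+\big(U(z)-U(z/b)\big)\log\frac1\eta$$
is subharmonic and bounded above, and its upper limit at each finite boundary point is at most zero. By the Phragmén–Lindelöf principle it is nonpositive. Thus
$$|g(h^2)|\le2\eta^{\,U(h^2)-U(h^2/b)} .$$
Since $b$ can be taken arbitrarily large, (iii) follows. ∎

### B.3 Proof of Proposition 3

Write $\widehat\gamma(h)=\widehat\psi(h^2)$, and put
$$g=\widehat\psi-\psi,\qquad\xi_e=Y_e-\psi(t_e),\qquad A=4\big(1+\widehat\gamma(1)\big).$$
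By (2), $g/A\in\mathcal A$.

*Step 1: the size of the estimator.* Divide the cube of Assumption 2 into $\lfloor(n/2)^{1/D}\rfloor^D$ equal cubes. Their diameter is bounded in terms of $D$ and $\rho$. At least $n/2$ sites share their cube with another site, so the constant vector satisfies $\|1\|_n\ge c$.

All lags are at least one, and $0\in\mathcal V$. Therefore
$$\widehat\gamma(1)\|1\|_n\le\|\widehat\psi\|_n\le2\|Y\|_n .$$
Since $\mathbb EY_e^2\le3t_e^2$, (6) gives $\mathbb EA^2\le C$ and $\mathbb E\|\xi\|_n^2\le C$.

*Step 2: the noise.* For centered jointly Gaussian $Z,Z'$ we have $\operatorname{Cov}(Z^2,Z'^2)=2\operatorname{Cov}(Z,Z')^2$. By Lemma 1, for $e=(i,j)$ and $e'=(k,l)$,
$$0\le\operatorname{Cov}(\xi_e,\xi_{e'})\le Ct_e^4t_{e'}^4\,\bar\gamma(\|\sigma_i-\sigma_k\|)^2 .$$
By (6), the covariance matrix of $\big(n^{-1/2}\exp(-t_e/2)\,\xi_e\big)_e$ has row sums at most $C\delta_n^2$. The same bound holds for its operator norm. Hence any deterministic projection $\Pi$ of rank at most $m$, orthogonal for $\|\cdot\|_n$, satisfies
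$$\mathbb E\|\Pi\xi\|_n^2\le Cm\delta_n^2 .$$

*Step 3: the least squares inequality.* Let $b=8(1+\log(1/\delta_n))$ and $m=\lceil b^2\rceil$. Let $\Pi$ project onto the vectors $\big(P(t_e)\mathbb I\{t_e\le b\}\big)_e$, where $P$ is a polynomial of degree less than $m$. Lemma 2(i) controls the pairs with $t_e\le b$, and (6) controls the others. Together they give
$$\|g-\Pi g\|_n\le CA\big(b^2e^{-b}+e^{-b/4}\big)\le CA\delta_n^2 .$$
Since $\widehat\gamma$ minimizes (4),
$$\|g\|_n^2\le2\langle g,\xi\rangle_n\le2\|g\|_n\|\Pi\xi\|_n+CA\delta_n^2\|\xi\|_n .$$
So $\|g\|_n^2\le4\|\Pi\xi\|_n^2+CA\delta_n^2\|\xi\|_n$, and $\mathbb E\|g\|_n^2\le C\varepsilon_n^2$.

Put $W=\max(A,\|g\|_n/\varepsilon_n)$. Then $\mathbb EW^2\le C$, $g/W\in\mathcal A$ and $\|g/W\|_n\le\varepsilon_n$. This proves the main bound.

*Step 4: the size of $\varepsilon_n$.* Splitting the sum that defines $\delta_n$ at distance $n^{1/(2D)}$ gives
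$$\delta_n^2\le Cn^{-1/2}+\bar\gamma\big(n^{1/(2D)}\big)^2 .$$
This proves (a). It also proves (b), since $\bar\gamma(r)\le(r\vee1)^{a-2}$ on $\mathcal V_a$. If $D=2$ and $a<1$, the sum of $(r\vee1)^{2a-4}$ over a separated design is bounded. Then $\delta_n^2\le C/n$, which proves (c). ∎

### B.4 Proof of Theorem 1 and Corollary 1

**Theorem 1.** Note that $\varepsilon_n\ge1/n$. The first bound in (i) follows from Propositions 3(b) and 2(i), since $\log_3(n^\alpha)\sim\log_3n$. The second follows from Lemma 4, because all the distances involved lie in $[h_0,R]$.

For (ii) and (iii), first rescale the field. Assertion (ii) follows from Propositions 3(a) and 2(i), since one variable $W$ serves for all lags. For (iii), the first bound in (i) at $h=h_n$ is $C\exp(-\kappa\rho\sqrt{\log\log_3n})$, which tends to zero, while $\gamma(h_n)\to\gamma(0+)$. ∎

**Corollary 1.** Let $\bar\omega_{n,d}$ be the maximum of $\omega_n(h,1/\log n)$ over the distances $h$ between $s,\sigma_1,\dots,\sigma_d$. It does not depend on $\gamma$. For fixed $d$ it tends to zero, by Proposition 2(i). Choose $d=d_n\le n$ tending to infinity so slowly that $d^3\bar\omega_{n,d}\to0$.

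Use $\sigma_1,\dots,\sigma_d$ as inputs. Let $\tilde\Lambda$ and $\Lambda^{(d)}$ minimize $L_{\widehat\gamma}$ and $L_\gamma$ respectively over the convex set
$$\Big\{\Lambda:\ \sum_i\lambda_i=1,\ \|\Lambda\|_1\le d\Big\},$$
and put $\widehat X_n=\sum_i\tilde\lambda_iX_{\sigma_i}$.

After rescaling, $\varepsilon_n\le1/\log n$ for large $n$. So $|L_{\widehat\gamma}-L_\gamma|\le3d^2W\bar\omega_{n,d}$ on this set. By convexity,
$$Q_\gamma(\tilde\Lambda-\Lambda^{(d)})\le L_\gamma(\tilde\Lambda)-L_\gamma(\Lambda^{(d)})\le6d^2W\bar\omega_{n,d}.$$
Simultaneously for all $\nu$ with sum zero, $(\sum_i\nu_iX_{\sigma_i})^2\le Q_\gamma(\nu)\chi$, where $\chi$ is a chi-square variable with at most $d$ degrees of freedom. Hence
$$\Big(\widehat X_n-\sum_i\lambda_i^{(d)}X_{\sigma_i}\Big)^2=O_{\mathbb P}(d^3\bar\omega_{n,d})=o_{\mathbb P}(1).$$

Finally, after subtracting $X_{\sigma_1}$ from all values, $\sum_i\lambda_i^{(d)}X_{\sigma_i}$ is the $L^2$ projection of $X_s$ on a closed convex set. These sets increase, and their union is the affine hull of all the observations. The projections therefore converge to the projection on the closed affine hull, which is the Kriging predictor. ∎

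### B.5 Proof of Theorem 2

By (3), $r_n(h)\asymp\exp(-4h^2S_D(\log n))$. The upper bounds follow from Propositions 3(b) and 2(ii) and Lemma 4.

For the lower bounds, let $M=3\log n$, and let $\mathcal T$ be the set of sums of $D$ squares in $[1,M]$. Put
$$F(z)=\frac{B_{\mathcal T}(z)}{1+z},\qquad u_0=2S_D(M).$$
By (7),
$$0\le\frac{B_{\mathcal T}'(iy)}{B_{\mathcal T}(iy)}+u_0=\sum_{\tau\in\mathcal T}\frac{2y^2}{\tau(\tau^2+y^2)}\le\sum_{m\ge1}\frac2m\min\Big(1,\frac{y^2}{m^2}\Big)\le C\log(2+|y|).$$
Hence $|F'(iy)+u_0F(iy)|\le C\log(2+|y|)/\sqrt{1+y^2}$, and Lemma 5 applies with $\beta$ independent of $n$.

The function $F$ vanishes at every squared lag up to $M$. By (6), $n\|F\|_n^2\le Cne^{-M/2}\le1$ for large $n$.

Suppose that $h^2$ is not a sum of $D$ squares. The finitely many factors of $B_{\mathcal T}(h^2)$ with $\tau\le2h^2$ are nonzero. For the others we use
$$\log\frac{1-x}{1+x}\ge-2x-x^3,\qquad0\le x\le\tfrac12 .$$
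This gives $|B_{\mathcal T}(h^2)|\ge c\exp(-2h^2S_D(M))$, and so $G(h^2)^2\ge c\,r_n(h)$. Lemma 5(ii) proves assertion (i).

For assertion (ii), number the inputs so that $\|s-s_1\|=h_0<h_1=\|s-s_2\|$. For large $n$, $G$ vanishes at the squared distances between inputs. By Lemma 2(iii),
$$\frac{|G(h_1^2)|}{|G(h_0^2)|}\le C\exp\big(-2(h_1^2-h_0^2)S_D(M)\big)\longrightarrow0 .$$
Lemma 5(iii) completes the proof. ∎

### B.6 Proof of Theorem 3

The upper bounds follow from Propositions 3(c) and 2(iii) and Lemma 4.

For the lower bounds, let $q\ge1$ and
$$F(z)=\frac{e^{-\pi q/2}\cosh(q\theta)}{1+z},\qquad\text{where }z=\cos\theta,\ |\operatorname{Re}\theta|<\pi .$$
The number $\theta$ is determined up to sign, and $\cosh$ is even. So $F$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$ and real on $(0,\infty)$.

If $\operatorname{Re}z\ge0$, then $|\operatorname{Re}\theta|\le\pi/2$, and hence $|F(z)|\le1/|1+z|$. The derivative of $\cosh(q\theta)$ with respect to $z$ is $-q\sinh(q\theta)/\sin\theta$. At $z=iy$ we have $|\sin\theta|=\sqrt{1+y^2}\ge1$. So Lemma 5 applies with $u_0=0$ and $\beta=Cq$.

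For $t\ge1$, $\theta$ is purely imaginary, and $|F(t)|\le e^{-\pi q/2}$. For $0<t<1$,
$$\tfrac14e^{-q\arcsin t}\le F(t)\le e^{-q\arcsin t}.$$
By (6), every separated design has $n\|F\|_n^2\le C_2ne^{-\pi q}$ for a universal $C_2$. Take $q=\pi^{-1}\log(C_2n)$. Lemma 5(ii) gives
$$\mathcal R_n^{\rm var}(h)\ge c\,q^{-2}e^{-2q\arcsin h^2}\ge c\,n^{-\frac2\pi\arcsin h^2}(\log n)^{-2}.$$

Finally, the bounds on $F$ show that $G(t)/G(h_0^2)\to0$ for every fixed $t>h_0^2$. When the target is below resolution, the hypothesis of Lemma 5(iii) therefore holds for large $n$, after renumbering the inputs. This gives the same lower bound for $\mathcal R_n^{\rm krig}$, with $h=h_0$. ∎
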